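# Global Convergence of the EM Algorithm for Mixtures of Two Arbitrary Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global convergence of the Expectation-Maximization (EM) algorithm for a mixture of two linear regressions is known when the two regressors are negatives of each other and the algorithm enforces this relation. We remove that assumption. For an equal-weight mixture of two arbitrary regressors, at any signal-to-noise ratio $\eta$, we determine all stationary points of the population likelihood and show that the population EM finds the truth from almost every start. We then analyze the usual EM, with one weighted least-squares fit per component, on a single sample. For bounded $\eta$ and $n\gtrsim\eta^{-4}d\log^4n$, it reaches the minimax error from a random start in $O(\eta^{-2}\log n)$ iterations. A short warm-up makes the constants uniform in $\eta$.

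## 1 Introduction

The EM algorithm (Dempster et al., 1977) is the standard way to fit a mixed linear regression (MLR). The likelihood is not concave, so most guarantees require a start near the truth. Kwon, Qian, Caramanis, Chen and Davis (2019) gave the first guarantee from a random start. Their theorem concerns two components with regressors $\pm\beta^*$, and an iteration that updates a single vector.

In applications the two regressors are unrelated, and EM updates both. Each component then has its own weighted Gram matrix. The midpoint of the fitted regressors moves, and one of them can lose nearly all of the data. We prove that EM converges globally in this setting too.

### 1.1 Setup and the EM Algorithm

We observe $n\ge3$ independent pairs
$$y_i=\langle x_i,\beta^*_{z_i}\rangle+\sigma e_i .$$
Here $x_i\sim\mathcal N(0,I_d)$, $e_i\sim\mathcal N(0,1)$ and the uniform label $z_i\in\{+,-\}$ are independent, $d\geq2$, and $\sigma$ is known. The vectors $\beta_+^*,\beta_-^*$ are arbitrary. Write $\beta^*_\pm=\mu^*\pm\beta^*$. The signal-to-noise ratio (SNR) is $\eta=\|\beta^*\|/\sigma$.

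Given $\beta_\pm=\mu\pm\beta$, EM computes $s_i=\tanh\big((y_i-\langle x_i,\mu\rangle)\langle x_i,\beta\rangle/\sigma^2\big)$ and returns
$$\beta_\pm'=\Big(\sum_i(1\pm s_i)x_ix_i^\top\Big)^{-1}\sum_i(1\pm s_i)y_ix_i.\tag{1}$$
The *symmetric problem* is the one in which $\mu^*$ is known and $\mu$ is frozen there.

### 1.2 Related Work and Main Contributions

The finite-sample theorem of Kwon et al. (2019) treats the symmetric problem with fresh samples in every iteration. Unless each batch has size about $d^2$, it begins with a modified iteration called Easy-EM. Kwon, Ho and Caramanis (2021) removed the sample splitting. For bounded SNR, and again after Easy-EM, they obtain error $O(\sigma\eta^{-1}\sqrt{d/n}\,\log n)$ from a random start. Luo and Hashemi (2025) allow unknown weights but keep opposite regressors.

For arbitrary regressors, the guarantees we know of are local, and assume either no noise (Yi et al., 2014) or high SNR (Kwon and Caramanis, 2020). The closest global result is that of Xu, Hsu and Maleki (2016), for the population EM on two equally weighted Gaussians with unconstrained means. One could also estimate $\mu^*$ by least squares and run the symmetric iteration on the residuals. That is a different algorithm, and it says nothing about (1) or about the full likelihood.

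**Main Contributions.** We show that every stationary point of the population likelihood has $\mu=\mu^*$ (Theorem 3). We then extend the main theorem of Kwon et al. (2019) to arbitrary regressors (Theorems 6 and 7). The extension uses neither sample splitting nor Easy-EM, and its error has the minimax order found by Chen et al. (2014), with no logarithmic loss.

### 1.3 Roadmap and Proof Outline

**Population EM.**

- **Landscape.** If both true regressors are closer to the same fitted one, a suitable combination of the stationarity equations is strictly positive. In the other case, the equations force the midpoint to be correct.
- **Stability of the midpoint.** At each stationary point, EM contracts errors in $\mu$.

**Finite-sample EM.**

- **Reduction.** After boundedly many steps, the orbit follows the symmetric population iteration up to small errors.
- **Leaving the orthogonal region.** Two suitably placed orbits separate geometrically while both are nearly orthogonal to $\beta^*$, so few orbits stay there. This two-orbit argument follows Jin et al. (2017).
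- **Reusing the sample.** The sample EM map need not be uniformly Lipschitz when $n\ll d^2$. We control it along the orbit by a leave-one-out argument, in the spirit of Chen et al. (2019) and Wu and Zhou (2021).

**Paper Organization.** Sections 2 and 3 treat the population EM, and Section 4 the finite-sample EM. Proofs are in the appendices.

## 2 The Population EM Update

### 2.1 Notation

EM commutes with translating the regressors and rescaling the response. In the analysis we therefore take $\mu^*=0$ and $\sigma=1$. Put
$$\theta=(\mu,\beta),\quad \theta^*=(0,\beta^*),\quad b=\|\beta\|,\quad u=\beta^*/\eta,\quad v^2=1+\eta^2,$$
$$r=y-\langle x,\mu\rangle,\quad s_\theta=\tanh(r\langle x,\beta\rangle),\quad V(\theta)=(-\langle x,\beta\rangle x,\ rx).$$
Let $\mathbb P_n$ denote the sample mean. Up to a constant, the log-likelihood is
$$L_n(\theta)=\mathbb P_n\log\tfrac12\textstyle\sum_\pm e^{-(y-\langle x,\beta_\pm\rangle)^2/2}.$$
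The EM map $M_n$ is given by
$$\mathcal G_n(\theta)M_n(\theta)=\mathbb P_n(yx,\ s_\theta yx),\qquad \mathcal G_n(\theta)=\mathbb P_n\begin{pmatrix}xx^\top&s_\theta xx^\top\\ s_\theta xx^\top&xx^\top\end{pmatrix}.\tag{2}$$
Equivalently, for every $\tilde\theta$,
$$\mathcal G_n(\theta)(M_n(\theta)-\tilde\theta)=\nabla L_n(\tilde\theta)+\mathbb P_n[(s_\theta-s_{\tilde\theta})V(\tilde\theta)].\tag{3}$$
Fixed points and stationary points therefore coincide. The M-step maximizes a quadratic minorant of $L_n$ with Hessian $-\mathcal G_n$, so a step $\Delta$ raises $L_n$ by at least $\frac12\Delta^\top\mathcal G_n\Delta$. We write $L,M,\mathcal G$ for the population versions.

### 2.2 An Explicit Expression for the Gradient

Let $\beta\neq0$ and $\hat\beta=\beta/b$. Under the two true components, $r=\langle x,a_j\rangle+e$ with $a_1=\beta^*-\mu$ and $a_2=-\beta^*-\mu$. Write $a_j=\alpha_j\hat\beta+a_j^\perp$ with $a_j^\perp\perp\beta$, and let $\tau_j^2=1+\|a_j^\perp\|^2$.

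For independent standard normals $\xi,\zeta$, put $r=\alpha\xi+\tau\zeta$ and $s=\tanh(b\xi r)$. Define
$$F=\mathbb E[s\xi^2],\quad N=\mathbb E[s\xi r],\quad T=\mathbb E[(1-s^2)\xi^2],\quad S=F-b\alpha T,\quad X=1-b^2T.$$
The functions $F,S$ are odd in $\alpha$, and $N,T,X$ are even. A subscript $j$ means evaluation at $(\alpha_j,\tau_j)$.

**Lemma 1.**
$$\nabla_\mu L=\tfrac12\sum_j\big[(\alpha_j-bF_j)\hat\beta+X_ja_j^\perp\big],\qquad \nabla_\beta L=\tfrac12\sum_j\big[(N_j-b)\hat\beta+S_ja_j^\perp\big].$$

### 2.3 Structural Properties

**Lemma 2.** *Let $\alpha\ge0$.*

1. *We have $b\alpha T\le S\le F$, $\ F^2+(b\tau T)^2\le1$, $\ b\tau T\le2/\pi$, and $N=\alpha F+b\tau^2T\le\sqrt{\alpha^2+\tau^2}$.*
2. *If $\alpha>0$, then $FN<\alpha$, and*
$$X(\alpha-bF)+S(b-N)=\frac SF(\alpha-FN)+\frac{bT}F(\alpha-bF)^2>0.\tag{4}$$
3. *If $\tau=1$, then $F$ is concave and $N$ is strictly increasing in $\alpha$, and $N=b$ at $\alpha=b$. Moreover $(\alpha-bF)+(b-N)>0$.*

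The Stein calculation behind Lemma 1 and the bound $S\ge b\alpha T$ come from Kwon et al. (2019). The main new ingredient is (4).

## 3 Main Results on the Population EM

**Theorem 3 (Stationary Points).** *For every $\eta\geq 0$, all stationary points of $L$ have $\mu=\mu^*$. For $\eta>0$, they are given by $\beta=\pm\beta^*$, by $\beta=0$, and by the points of one sphere centered at $0$ in the hyperplane orthogonal to $\beta^*$. For $\eta=0$, only $\beta=0$ occurs.*

Changing the sign of $\mu$, or of $\beta$, changes the sign of the corresponding part of $M(\theta)$ and leaves the other part unchanged. Thus $M(0,\beta)=(0,m(\beta))$, where $m$ is the symmetric population map. By Lemma 1,
$$m(\beta)=v^2T\,\beta+S\,\beta^*,\tag{5}$$
with $\alpha=\langle\hat\beta,\beta^*\rangle$ and $\tau^2=v^2-\alpha^2$. Differentiating (2), the derivative of the new midpoint with respect to the old one at $\mu=0$ is
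$$\Lambda(\beta)=\mathbb E\big[(1-s_{(0,\beta)}^2)\langle x,\beta\rangle\langle x,m(\beta)\rangle xx^\top\big].$$

**Lemma 4.** *At every stationary point, $\|\Lambda(\beta)\|<1$.*

**Corollary 5 (Population EM).** *For every $\eta>0$ and Lebesgue-almost every start in $\mathbb R^{2d}$, the population EM converges to $(\beta_+^*,\beta_-^*)$ or to $(\beta_-^*,\beta_+^*)$.*

## 4 Finite Sample Analysis

Fix $K\ge1$ and a center $\bar\mu$ chosen independently of the sample. We start from
$$\beta_{\pm,0}=\bar\mu+\sigma\rho\,g_\pm,\qquad g_\pm\sim\mathcal N(0,I_d/d),\quad\rho\sim\mathrm{Unif}(0,K),\tag{6}$$
where $g_+,g_-,\rho$ are independent of each other and of the data.

**Theorem 6 (The Finite Sample EM).** *For every $K\ge1$ and $\delta\in(0,1)$ there is $C=C(K,\delta)$ with the following property. Suppose*
$$0<\eta\le K,\qquad\|\bar\mu-\mu^*\|\le K\sigma,\qquad n\ge C\eta^{-4}d\log^4n.$$
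*Run (1) from (6), using the same sample in every iteration. With probability at least $1-\delta$, after possibly exchanging the labels,*
$$\max_\pm\|\beta_{\pm,t}-\beta^*_\pm\|\le\frac{C\sigma}\eta\sqrt{\frac dn}\qquad\text{for all }t\ge C\eta^{-2}\log n.$$

One may take $\bar\mu=0$ if $\|\beta_\pm^*\|\le K\sigma$. At large SNR, the dependence on $K$ can be removed by first adding noise to the responses.

**Theorem 7 (High SNR).** *There are an absolute constant $K_0$ and $C=C(\delta)$ with the following property. Let $\eta\ge K_0$ and $n\ge Cd\log^4n$. Fix $\tilde\sigma\in[\|\beta^*\|/2,\,2\|\beta^*\|]$ and $\bar\mu$ with $\|\bar\mu-\mu^*\|\le2\tilde\sigma$.*

*Add independent $\mathcal N(0,\tilde\sigma^2-\sigma^2)$ noise to the responses. Run $\lceil C\log n\rceil$ iterations as in Theorem 6, with noise level $\tilde\sigma$ and $K=2$. Then continue with (1) on the original responses. With probability at least $1-\delta$, every iterate after $C\log(n\eta)$ further steps has error at most $C\sigma\sqrt{d/n}$, up to labels.*

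A least-squares fit on $O_\delta(d)$ held-out points supplies a valid $\bar\mu$ in both theorems, whatever the size of $\mu^*$. Its residual standard deviation supplies $\tilde\sigma$.

### 4.1 The Three Phases

Put $\epsilon=\sqrt{d/n}$. Let $\beta^\perp$ be the part of $\beta$ orthogonal to $u$, and describe $\beta$ by
$$p=\langle\beta,u\rangle/\|\beta^\perp\|,\qquad \ell=\log b,\qquad w=\beta^\perp/\|\beta^\perp\|.$$

Constants $c,C$ in the lemmas and proofs depend only on $K$ and $\delta$. We choose a small $\kappa$, then a much smaller $\kappa'$, and last the constant in Theorem 6. Primed constants $c',C'$ may depend on $\kappa$ and $\kappa'$. Fix $B_0$ with $\mathbb P(\|\theta_0\|>B_0)\le\delta/8$. Appendix B.1 defines an event $\mathcal E$ on the data with probability at least $1-\delta/4$.

**Lemma 8 (Finding the Midpoint).** *On $\mathcal E$, every orbit with $\|\theta_0\|\le B_0$ stays in a ball of constant radius. There are constants $c_0>0$ and $\gamma<1$ such that:*

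1. *The numbers $\lambda_t=\|\Lambda(\beta_t)\|+c_0$ satisfy $\prod_{j=t}^{t+k-1}\lambda_j\le C\gamma^k$.*
2. *The first time $t_1$ with $\|\mu_{t_1}\|\le\kappa'$ is at most a constant $t_0=t_0(\kappa')$. For $t\ge t_1$, we have $\|\mu_t\|\le C\kappa'\gamma^{t-t_1}+C\epsilon$.*
3. *$\|\beta_{t+1}-m(\beta_t)\|\le C(\|\mu_t\|^2+\epsilon)b_t+C\epsilon^{3/2}$.*

**Lemma 9 (Leaving the Orthogonal Region).** *Let $t_*=\lceil C\eta^{-2}\log n\rceil$ with $C$ large. With probability at least $1-\delta$, the event $\mathcal E$ holds, $\|\theta_0\|\le B_0$, $b_{t_1}\ge c'$, and $|p_t|>\kappa$ for some $t\in[t_1,t_1+t_*]$.*

**Lemma 10 (Convergence of Angle and Norm).** *Assume $\mathcal E$, $\|\theta_0\|\le B_0$ and $b_{t_1}\ge c'$. Then $b_t\ge c\min(c',\eta)\geq\sqrt\epsilon$ for all $t\ge t_1$. If also $|p_{t_2}|>\kappa$ for some $t_2\ge t_1$, then*
$$\|\beta_t-\operatorname{sign}(p_{t_2})\beta^*\|\le C'\epsilon/\eta\qquad\text{for all }t\ge t_2+C'\eta^{-2}\log n.$$

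Lemmas 9 and 10, together with part 2 of Lemma 8, prove Theorem 6.

### 4.2 Discussion

The two theorems cover every SNR with error of order $\sigma\max(1,\eta^{-1})\sqrt{d/n}$. This is the minimax order already for the symmetric problem, so the unknown midpoint does not change the rate.

The generality has three costs. Some constants come from compactness, so their dependence on $\delta$ and $K$ is not explicit. The sample-size condition has $\log^4n$ where Kwon, Ho and Caramanis (2021) have $\log^2n$. Finally, the scale $\rho$ in (6) is random, which we use to avoid singular Jacobians in the first few steps.

## 5 Conclusion

Opposite regressors are not needed for the global convergence of EM. Equal weights, known noise and Gaussian covariates remain assumptions. We do not know whether Theorem 3 has an analogue when the regressors are arbitrary and the weights are unknown.

## Appendix A. Proofs for the Population EM

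### A.1 Proof of Lemmas 1 and 2

Let $W=b\xi r$. Gaussian integration by parts in $\xi$ gives $S=\mathbb E[s+W(1-s^2)]$. Integration by parts in $\zeta$ then gives
$$\mathbb E[s\xi\zeta]=b\tau T,\qquad\mathbb E[sr\zeta]=\tau S,\qquad\mathbb E[s\zeta^2]=S-b\alpha T.$$
Under component $j$, take $\xi=\langle x,\hat\beta\rangle$ and $\tau_j\zeta=\langle x,a_j^\perp\rangle+e$. Then $\mathbb E[x\mid\xi,\zeta]=\xi\hat\beta+\zeta a_j^\perp/\tau_j$. Substituting into $\nabla_\mu L=\mathbb E[(r-sb\xi)x]$ and $\nabla_\beta L=\mathbb E[(sr-b\xi)x]$ proves Lemma 1.

*Part 1.* Pairing $\zeta$ with $-\zeta$ shows that $\mathbb E[s\zeta^2]\ge0$, so $S\ge b\alpha T$. Bessel's inequality for $s\xi$ against $\xi$ and $\zeta$ gives $F^2+(b\tau T)^2\le1$. Also $b\tau T\le\mathbb E|\xi\zeta|=2/\pi$. The formula for $N$ follows by expanding $r$, and its bound by Cauchy–Schwarz.

*Part 2.* Write $\tan\phi=\alpha/\tau$ with $\phi\in(0,\pi/2)$. Given $\xi$, the variable $W$ is Gaussian with nonnegative mean, so $\mathbb E[s\mid\xi]\le\mathbb E[\operatorname{sign}W\mid\xi]$. Integrating in polar coordinates,
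$$F\le\mathbb E[\xi^2\operatorname{sign}W]=\tfrac2\pi(\phi+\sin\phi\cos\phi),\qquad N<\mathbb E|\xi r|=\tfrac{2\alpha}\pi(\phi+\cot\phi).$$
The function $(\phi+\sin\phi\cos\phi)(\phi+\cot\phi)$ has derivative
$$\cot^2\phi\,\big(\tfrac12\sin2\phi-\phi\cos2\phi\big).$$
The bracket vanishes at $0$ and has derivative $2\phi\sin2\phi\ge0$. The function is therefore at most its value $\pi^2/4$ at $\pi/2$, which gives $FN<\alpha$.

Both sides of the identity in (4) expand to $\alpha-FN+bT(b^2F-2\alpha b+\alpha N)$. Positivity follows since $F\geq S>0$.

*Part 3.* Condition on $\xi$. Put $Y=r\operatorname{sign}\xi\sim\mathcal N(\alpha|\xi|,1)$ and $k=b|\xi|$, so that $s=\tanh(kY)$.

The derivative of $\mathbb E\tanh(kY)$ in the mean of $Y$ is a convolution of two even unimodal functions. It therefore decreases on $[0,\infty)$, and $F$ is concave.

The function $Y\tanh(kY)$ increases in $|Y|$, so $N$ is strictly increasing. Its mean is $k$ when $\mathbb EY=k$, so $N=b$ at $\alpha=b$.

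Finally,
$$(\alpha-bF)+(b-N)=\mathbb E\big[|\xi|(1-\tanh kY)(Y+k)\big].$$
Reweighting the law of $Y$ by $1-\tanh kY$ gives an exponential family in $\alpha$, whose mean increases with $\alpha$. At $\alpha=0$ that mean is $-\mathbb E[Y\tanh kY]>-k$. So the expectation is positive. ∎

### A.2 Proof of Theorem 3

If $\beta=0$, then $\nabla L=(-\mu,0)$. Otherwise, by Lemma 1, stationarity means
$$\text{(a) }\sum_j(\alpha_j-bF_j)=0,\quad\text{(b) }N_1+N_2=2b,\quad\text{(c) }\sum_jX_ja_j^\perp=0,\quad\text{(d) }\sum_jS_ja_j^\perp=0.$$

**Case I: $\alpha_1\alpha_2>0$.** Replacing $\beta$ by $-\beta$ if needed, assume both are positive. Then $S_1,S_2>0$. By (d), the vectors $a_j^\perp$ are both zero or both nonzero.

If both are zero, sum the last inequality of Lemma 2 over $j$. This contradicts (a) and (b).

If both are nonzero, (c) and (d) give $X_1/S_1=X_2/S_2$. Divide (4) by $S_j$ and sum over $j$. This again contradicts (a) and (b).

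**Case II: $\alpha_1\alpha_2\le0$.** From now on write $\alpha_j$ for $|\alpha_j|$, and let $k_j=\|a_j^\perp\|$. Equations (b) and (c) are unchanged. The other two become
$$\text{(a′) }\ \alpha_1-bF_1=\alpha_2-bF_2,\qquad\text{(d′) }\ S_1a_1^\perp=S_2a_2^\perp.$$

We first show that $X_1,X_2>0$. Suppose $X_1\le0$, that is, $T_1\ge b^{-2}$. Part 1 of Lemma 2 gives
$$\tau_1\le2b/\pi,\qquad F_1\ge2\alpha_1/b,\qquad 4\alpha_1^2+\tau_1^2\le b^2.$$
Hence $N_1^2\le(b^2+3\tau_1^2)/4<(3b/4)^2$. By (b), $N_2>5b/4$. In particular $X_2>0$, since otherwise $N_2<3b/4$ by the same argument.

By (a′), $\alpha_2\le bF_2\le b$. As $\alpha_2^2+\tau_2^2\ge N_2^2$, we get $\tau_2>3b/4>\tau_1$. So $k_2>k_1$, and (d′) gives $S_2\le S_1$. Since $\alpha-bF=\alpha X-bS$, equation (a′) yields
$$\alpha_2X_2=\alpha_1X_1-b(S_1-S_2)\le0,$$
and therefore $\alpha_2=0$.

Now $N_2\le2\tau_2/\pi$, so $\tau_2>5\pi b/8$. It follows that
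$$X_2\ge1-\frac{2b}{\pi\tau_2}>\frac23,\qquad k_2\geq\sqrt{\tau_2^2-\tau_1^2}>\frac{3b}2.$$
Thus $X_2k_2>b$. But $|X_1|k_1\le b^2T_1\tau_1\le2b/\pi$, which contradicts (c). The same argument applies with the indices exchanged.

So $X_1,X_2>0$. Equations (c) and (d′) now leave two possibilities.

- *$S_1=S_2=0$.* Then $\alpha_1=\alpha_2=0$. At $\alpha=0$, the function $X$ increases with $\tau$. So $X_1k_1=X_2k_2$ forces $k_1=k_2$, and (c) gives $a_1^\perp=-a_2^\perp$.
- *$a_1^\perp=a_2^\perp=0$.* Say $\alpha_2\ge\alpha_1$. By (b) and part 3 of Lemma 2, $\alpha_2\ge b>bF_2$. Concavity of $F$ gives $\alpha_1-bF_1\le(\alpha_1/\alpha_2)(\alpha_2-bF_2)$. So (a′) forces $\alpha_1=\alpha_2$.

In both cases $a_1+a_2=0$, that is, $\mu=0$.

At $\mu=0$ the equations reduce to $N=b$ and $Sa^\perp=0$, as in Kwon et al. (2019). If $a^\perp=0$, then $|\alpha|=b$, so $\beta=\pm\beta^*$. If $S=0$, then $\alpha=0$, and $N/b$ decreases strictly in $b$ from $v^2$ to $0$. This gives one radius if $\eta>0$ and none if $\eta=0$. ∎

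The likelihood increases along the segment from $0$ to any point of this sphere, and $(0,\pm\beta^*)$ are global maxima. Hence every stationary point has $L\ge L(0)$.

### A.3 Proof of Lemma 4

At a stationary point $m(\beta)=\beta$, so $\Lambda\succeq0$. At the origin $\Lambda=0$. At $\pm\beta^*$, the matrix $I-\Lambda=-\nabla_\mu^2L$ is the Fisher information $\mathbb E[(y-s\langle x,\beta\rangle)^2xx^\top]$, which is positive definite.

On the sphere, $b=N\le2v/\pi$, and $y\sim\mathcal N(0,v^2)$ is independent of $\xi=\langle x,\hat\beta\rangle$. Bounding the density of $y$ by its maximum gives
$$\mathbb E[1-s^2\mid\xi]\le\frac{2}{\sqrt{2\pi}\,bv|\xi|}.$$
By sign symmetry, $\Lambda$ is diagonal in an orthonormal basis containing $\hat\beta$ and $u$. The $\hat\beta$ entry is at most $4b/(\pi v)\le8/\pi^2$. The entries orthogonal to $\hat\beta$ and $u$ equal $b^2T\le4/\pi^2$. The $u$ entry is at most $b^2T$, because $1-s^2$ decreases in $|y|$ while $\mathbb E[\langle x,u\rangle^2\mid y]$ increases. ∎

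## Appendix B. Proofs for the Finite-Sample EM

Two facts keep the constants independent of $d$.

First, on a ball of constant radius, $\mathcal G\succeq cI$ and the derivatives of $M$ of any fixed order are bounded in operator norm. Indeed, the derivatives of both sides of the population version of (2) are expectations of bounded functions times products of linear forms in $(x,y)$.

Second, population quantities are equivariant under rotations. On the orthogonal complement of $\operatorname{span}(u,\mu,\beta)$, the Jacobian $DM$ acts as a $2\times2$ matrix tensored with the identity. Each compactness argument below involves at most four vectors, so it can be carried out in $\mathbb R^5$, with $\eta\in[0,K]$ as one of the variables.

### B.1 Concentration

**Lemma 11.** *Let $\{f_\iota\}$ be indexed by a subset of a ball of constant radius in $\mathbb R^{Cd}$. Suppose*
$$\|f_\iota\|_{L^4}\le C,\qquad\|f_\iota-f_{\iota'}\|_{L^4}\le C\|\iota-\iota'\|,\qquad\|f_\iota\|_{\psi_1}\le\Gamma.$$
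*Suppose also that $\iota\mapsto f_\iota(x,y)$ is Lipschitz with a constant polynomial in $\|x\|+|y|$. Then, with probability at least $1-\delta/20$,*
$$\sup_\iota|(\mathbb P_n-\mathbb E)f_\iota|\le C(\epsilon+\Gamma d\log n/n).$$

*Proof.* Let $g$ be a member of the family or a difference of two members. For $k\ge2$, Cauchy–Schwarz gives
$$\mathbb E|g|^k\le\|g\|_{L^4}^2(\mathbb E|g|^{2k-4})^{1/2}\le k!\,\|g\|_{L^4}^2(C\Gamma)^{k-2}.$$
So Bernstein's inequality applies. Chain through nets of mesh $2^{-2^j}$, whose log-cardinalities are at most $C2^jd$. Level $j$ contributes at most
$$C2^{-2^{j-1}}\sqrt{2^jd/n}+C\Gamma2^jd/n.$$
Stop when the mesh is $n^{-C}$, and bound the remainder by the pointwise Lipschitz estimate. Summing over $j$ proves the claim. ∎

Work in a ball $\|\theta\|\le B$, where the constant $B$ is fixed in B.2. Let $H=C\sqrt{t_*\log n}$ with $C$ large. Let $q_1,q_2$ range over linear forms in $(x,y)$ with bounded coefficient vectors, and $h,h'$ over unit vectors. Write $[q]$ for $q$ clipped to $[-CH,CH]$. Apply Lemma 11 to the two families
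$$\frac{s_\theta\,q_1\langle x,h\rangle}{b+\sqrt\epsilon}\qquad\text{and}\qquad(1-s_\theta^2)[q_1][q_2]\langle x,h\rangle\langle x,h'\rangle.$$
The first has $\Gamma=C/\sqrt\epsilon$. It is Lipschitz when $\beta$ is parametrized by $(\hat\beta,\,b,\,b/(b+\sqrt\epsilon))$. Its deviation is at most $C\epsilon$, since $\epsilon\log^2n\le1$. The second has $\Gamma=CH^2$, and its deviation is at most
$$\epsilon_1:=C(\epsilon+H^2d\log n/n)\le\kappa'/t_*.$$
The last inequality follows from $n\ge C\eta^{-4}d\log^4n$.

Let $\mathcal E$ be the event that these two bounds hold, together with the standard bounds
$$\|\mathbb P_nxx^\top-I\|+\|\mathbb P_nyx\|\le C\epsilon,\quad\mathbb P_ny^2\le C,\quad\max_i|y_i|\le H,\quad\max_i\|x_i\|\le C\sqrt{d\log n}.$$
Define the *coherence* of $\theta$ by
$$\operatorname{coh}(\theta)=\max_i\max\{|\langle x_i,\mu\rangle|,\ |\langle x_i,\hat\beta\rangle|\}.$$

**Lemma 12.** *On $\mathcal E$, for $\theta,\tilde\theta$ in the ball:*

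1. *$\|M_n(\theta)-M(\theta)\|\le C\epsilon$, and the $\beta$-part of this difference has norm at most $C\epsilon(b+\sqrt\epsilon)$.*
2. *If both points have coherence at most $2H$ and $\|\tilde\beta-\beta\|\le b/2$, then*
$$\|(M_n-M)(\tilde\theta)-(M_n-M)(\theta)\|\le C\epsilon_1\chi\,\big(\|\tilde\beta-\beta\|+b\|\tilde\mu-\mu\|\big),$$
*where $\chi=\max\{1,\operatorname{coh}(M_n(\theta))/H\}$.*

*Proof.* The first family shows that both sides of (2) have coefficients within $C\epsilon$ of their means. This gives $\mathcal G_n\succeq cI$ and the first bound. For the $\beta$-part, subtract the sample and population versions of the second block row of (2). The quantities $\mathbb E[s_\theta xx^\top]$ and the $\beta$-part of $M(\theta)$ are $O(b)$, so every resulting term is $O(\epsilon(b+\sqrt\epsilon))$.

For part 2, identity (3) gives
$$\mathcal G_n(\tilde\theta)\big(M_n(\tilde\theta)-M_n(\theta)\big)=\mathbb P_n\big[(s_{\tilde\theta}-s_\theta)V(M_n(\theta))\big],\tag{7}$$
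and likewise in the population. Write $s_{\tilde\theta}-s_\theta$ as the integral of $(1-s^2)\langle V,\tilde\theta-\theta\rangle$ along the segment. The right side of (7) is then expressed through the second family. The form $q_1$ is $r$ or $\langle x,\beta\rangle/b$, with $r$ and $\beta$ evaluated along the segment. The form $q_2$ is a scalar factor of $V(M_n(\theta))/\chi$.

Clipping is inactive on the sample, and it changes expectations by at most $1/n$. Finally, replacing $M_n(\theta)$ by $M(\theta)$ in the expectation, and $\mathcal G_n$ by $\mathcal G$, costs at most $C\epsilon(\|\tilde\beta-\beta\|+b\|\tilde\mu-\mu\|)$. ∎

### B.2 Proof of Lemma 8

*Boundedness.* Let $L_\infty=L(0)-\log2$. Suppose one fitted regressor tends to infinity while the other tends to $\beta_0$. By dominated convergence, $L\to L_\infty-\|\beta_0\|^2/2$. If both tend to infinity, Fatou's lemma gives $L\to-\infty$. So all superlevel sets above $L_\infty$ are compact.

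The M-step does at least as well as the choice $\beta_+=\beta_-=0$. The EM lower bound on the likelihood therefore gives
$$L(M(\theta))\ge L_\infty+\mathbb E\operatorname{Ent}\big((1+s_\theta)/2\big),$$
where $\operatorname{Ent}$ is the binary entropy. For $\|\theta\|\le B_0$, the right side is at least $L_\infty+2c$, where $0<c<\log2$.

Let $\mathcal K=\{L\ge L_\infty+c\}$. No stationary point has $L=L_\infty+c$, so $L\circ M$ exceeds $L_\infty+c$ on $\mathcal K$ by a positive margin. Choose $B$ so that the ball of radius $B-1$ contains $\mathcal K$ and the initial ball. By Lemma 12, the sample orbit enters $\mathcal K$ in one step and stays there.

*Part 1 and the bound on $t_1$.* Since $\mathcal G_n\succeq cI$ and $-C\le L_n(\theta_0)\le L_n(\theta_t)\le0$, we have $\sum_t\|\theta_{t+1}-\theta_t\|^2\le C$.

By Lemma 4 and compactness, there is $c_0>0$ with $\|\Lambda\|<1-2c_0$ at all stationary points. Hence $\|M(\theta)-\theta\|\ge c$ wherever $\|\Lambda(\beta)\|\ge1-2c_0$. The orbit can visit that set only boundedly many times, which proves part 1.

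By Theorem 3, $\|M(\theta)-\theta\|\ge c'$ wherever $\|\mu\|\ge\kappa'$. This bounds $t_1$ in the same way.

*Parts 2 and 3.* The sign symmetries and Taylor's theorem give
$$M(\mu,\beta)=\big(\Lambda(\beta)\mu+O(\|\mu\|^2),\ \ m(\beta)+O(b\|\mu\|^2)\big).\tag{8}$$
The first remainder has derivative $O(\|\mu\|)$. The second has derivative $O(\|\mu\|^2)$ in $\beta$ and $O(b\|\mu\|)$ in $\mu$.

With Lemma 12, (8) proves part 3. It also gives $\|\mu_{t+1}\|\le\lambda_t\|\mu_t\|+C\epsilon$ while $\|\mu_t\|\le c$. Part 2 follows by induction from part 1. ∎

### B.3 Proof of Lemma 10

With $v$ fixed, put $h(b,\alpha)=N/b$ and $g(b,\alpha)=S/(b\alpha v^2T)$. Both extend smoothly to $b=0$ and $\alpha=0$, and both are even in $\alpha$. By (5) and Lemma 2, the map $m$ acts by
$$p\mapsto(1+\eta^2g)\,p,\qquad w\mapsto w,\qquad\text{where }v^{-2}\le g\le C.\tag{9}$$
From $h=\mathbb E[\xi r\tanh(b\xi r)]/b$ we obtain, for $b\le B$,
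$$h\ge\max(c,\ 1+\eta^2-Cb^2),\qquad-\partial_bh\ge cb,\qquad\partial_b(bh)>0,\qquad h(\eta,\eta)=1.\tag{10}$$

*Lower bound on the norm.* While $b_t\ge\sqrt\epsilon$, Lemma 8 gives $b_{t+1}\ge b_t(h-C\|\mu_t\|^2-C\epsilon)$. The last factor is always at least $c$. When $b_t\le c\eta$, it is at least $1-C\kappa'\gamma^{t-t_1}$, and these numbers have product at least $1/2$. Induction gives $b_t\ge c\min(c',\eta)$. This exceeds $\sqrt\epsilon$, because $\epsilon/\eta^2$ is small.

*Angle.* Let $q_t=1/|p_t|$. While $q_t\le2/\kappa$, Lemma 8 and (9) show that the sign of $p_t$ is preserved and
$$q_{t+1}\le(1-c\eta^2)q_t+C\kappa^{-2}(\kappa'\gamma^{t-t_1}+\epsilon).$$
Since $q_{t_2}<1/\kappa$, the bound $q_t\le2/\kappa$ persists. After $C'\eta^{-2}\log n$ steps, $q_t\le C'\epsilon/\eta^2$ and $\|\mu_t\|\le C\epsilon$.

*Norm.* From then on $\eta^2-\alpha^2\le\eta^2q_t^2\le\epsilon$, so
$$b_{t+1}=b_th(b_t,\eta)+O(\epsilon b_t).$$
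By (10), $bh(b,\eta)$ lies between $b$ and $\eta$, at distance at least $cb(b+\eta)|b-\eta|$ from $b$. Therefore
$$|b_{t+1}-\eta|\le(1-c'\eta^2)|b_t-\eta|+C\epsilon\eta.$$
After $C'\eta^{-2}\log n$ more steps, $|b_t-\eta|\le C'\epsilon/\eta$. The error in $\beta_t$ is at most $|b_t-\eta|+\eta q_t$. ∎

### B.4 Comparing Two Orbits

For two points $\theta,\tilde\theta$, let $\Delta$ denote the difference of a coordinate and $\Delta'$ the difference after applying $M_n$. Put $D=|\Delta p|+|\Delta\ell|+\|\Delta w\|+\|\Delta\mu\|$.

**Lemma 13.** *Assume $\mathcal E$ and $\epsilon_1\le\nu\le c$. Suppose both points lie in the ball and have $|p|\le\kappa$, $b\ge\sqrt\epsilon/2$ and $\|\mu\|\le\nu$. Suppose $D\le4\kappa$, and that $\theta,\tilde\theta,M_n(\theta)$ have coherence at most $2H$. Then*
$$\begin{aligned}|\Delta'p|&\ge(1+c\eta^2)|\Delta p|-C(\kappa\eta^2+\nu)D,&\qquad\|\Delta'w\|&\le\|\Delta w\|+C\nu D,\\ |\Delta'\ell|&\le|\Delta\ell|+C(\kappa\eta^2+\nu)D,&\qquad\|\Delta'\mu\|&\le\|\Lambda(\beta)\|\,\|\Delta\mu\|+C\nu D.\end{aligned}$$

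*Proof.* First consider the map $m$, with $\alpha=\eta p/\sqrt{1+p^2}$. By (9), it fixes $w$. The new $p$ has derivative $1+\eta^2g+O(\kappa\eta^2)$ in $p$, and derivative $O(\kappa\eta^2)$ in $\ell$.

Since $\|m(\beta)\|^2=N^2+S^2(\eta^2-\alpha^2)$, the new $\ell$ equals $\log(bh(b,0))$ plus $\alpha^2$ times a smooth function. By (10), the first term has $\ell$-derivative in $[0,1]$. The second has derivatives $O(\kappa\eta^2)$ in $p$ and $\ell$.

Now let $E(\theta)$ be the $\beta$-part of $M_n(\theta)$ minus $m(\beta)$. By (8) and Lemma 12,
$$\|E(\theta)\|\le C\nu b,\qquad\|E(\tilde\theta)-E(\theta)\|\le C\nu bD.$$
Near $m(\beta)$, the coordinates $(p,\ell,w)$ have first derivatives $O(1/b)$ and second derivatives $O(1/b^2)$. So $E$ changes each of the three differences by $O(\nu D)$. The bound for $\mu$ follows directly from (8) and Lemma 12. ∎

Along an orbit we use
$$\nu_t=C\kappa'(\gamma^{t-t_1}+1/t_*),\qquad\omega_t=\sup_{k\ge0}\prod_{j=t}^{t+k-1}\lambda_j.$$
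By Lemma 8, $\|\mu_t\|\le\nu_t$ for $t\geq t_1$, and
$$\sum_{t=t_1}^{t_1+t_*}\nu_t\le C\kappa',\qquad1\le\omega_t\le C,\qquad\omega_{t+1}\lambda_t\le\omega_t.\tag{11}$$

### B.5 Regular Starting Points

Call $\theta_0$ *regular* if $\|\theta_0\|\le B_0$ and, for every $t\le t_0$, two conditions hold. The least singular value of $DM^t(\theta_0)$ is at least $c'$, and the $\beta$-part of $M^t(\theta_0)$ has norm at least $2c'$. This property does not involve the data. On $\mathcal E$, the sample orbit of a regular point is within $C'\epsilon$ of the population orbit up to time $t_0$, so $b_t\ge c'$ for $t\le t_0$.

**Lemma 14.** *For $c'$ small enough, with probability at least $1-\delta/4$ the start (6) is regular and $\rho\ge c'$.*

*Proof.* The map $M$ preserves the set $\{\beta\ne0\}$. Indeed, given $x$, the response $y$ has mean zero and $s_\theta\langle x,\beta\rangle$ increases in $y$. Hence $\langle\beta,\mathbb E[s_\theta yx]\rangle>0$, and (2) shows that the new $\beta$ is nonzero.

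On this set $M$ is real-analytic. Under each component, $(r,\langle x,\beta\rangle)$ is a nondegenerate Gaussian pair. After conditioning on it, $\theta$ enters the expectations in (2) only through its density and through polynomial factors with analytic coefficients.

Next we show that $DM$ is invertible for bounded $\mu$ and small $b>0$. Let $Q=v^2I+2\beta^*\beta^{*\top}$. Then $M(\theta)=(O(b^2),\,Q\beta+O(b^3))$. By (7),
$$\mathcal G\,DM=\mathbb E[(1-s_\theta^2)V(M(\theta))V(\theta)^\top]=\begin{pmatrix}Z+O(b^4)&O(b)\\O(b^3)&Q+O(b^2)\end{pmatrix},$$
where $Z=\langle\beta,Q\beta\rangle I+Q\beta\beta^\top+\beta\beta^\top Q$. The condition number of $Q$ is at most $3$, so the angle between $\beta$ and $Q\beta$ is at most $\pi/6$. Hence $Z\succeq(\sqrt3-1)b^2I$. The Schur complement is $Z+O(b^4)$, which is invertible.

Fix $\eta,\bar\mu$ and $g_+\ne g_-$. For $t\le t_0$, the function $\rho\mapsto\det DM^t(\theta_0)$ is analytic on $(0,\infty)$ and nonzero for small $\rho$. Its zeros are therefore isolated.

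Outside an event of probability $\delta/6$, we have $\|\theta_0\|\le B_0$, $\|g_\pm\|\le C$ and $\|g_+-g_-\|\ge c$. The last two bounds leave a compact set of parameters $(\eta,u,\bar\mu,g_\pm)$. Consider the measure of those $\rho\in[0,K]$ for which $\rho$, or one of the required singular values or norms, is at most $1/k$. It is upper semicontinuous in the parameters and decreases to $0$ as $k\to\infty$. By Dini's theorem the convergence is uniform. ∎

### B.6 Coherence of Trapped Orbits

Call an orbit *trapped* if $|p_t|\le\kappa$ for all $t\in[t_1,t_1+t_*]$.

**Lemma 15.** *Fix a regular $\theta_0$. Outside an event of probability $1/n$, if $\mathcal E$ holds and the orbit is trapped, then $\operatorname{coh}(\theta_t)\le H$ for all $t\le t_1+t_*$.*

*Proof.* Let $M_n^{(i)}$ be the EM map with sample $i$ deleted. An ordinary leave-one-out orbit would drift away in the expanding coordinate $p$, so we prescribe $p$ and $\ell$ externally.

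A *schedule* consists of a time $j\le t_0$ and values of $(p,\ell)$ for the times $j,\dots,j+t_*$. The values come from a grid of mesh $n^{-3}$ in $[-\kappa,\kappa]\times[-\log n,\log B]$. Given a schedule, define $\theta_t^{(i)}$ by iterating $M_n^{(i)}$ from $\theta_0$. From time $j$ on, overwrite $(p,\ell)$ by the scheduled values and keep $(\mu,w)$. Choose $w$ arbitrarily if it is undefined.

For a fixed schedule, this sequence is independent of $x_i$. There are at most $n^{Ct_*}$ schedules. By the choice of $H$, with probability at least $1-1/n$,
$$|\langle x_i,a\rangle|\le H\|a\|/(8B)\tag{12}$$
for all $i$ and all schedules, whenever $a$ is the $\mu$-part or $\beta$-part of an iterate, before or after overwriting.

Assume (12) and $\mathcal E$, and suppose the orbit is trapped. Take the schedule with $j=t_1$ that rounds its actual values $(p_t,\ell_t)$. Write $\epsilon_2=CH\sqrt{d\log n}/n$ and
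$$D_t=\|\mu_t-\mu_t^{(i)}\|+\|\beta_t-\beta_t^{(i)}\|/b_t.$$
We prove by induction that $\operatorname{coh}(\theta_t)\le H$ and, for every $i$, that $D_t\le C't_*\epsilon_2/\eta$. The case $t=0$ is (12). Note that the second bound implies
$$D_t\max_k\|x_k\|\le C'\eta^{-4}d\log^3n/n,\tag{13}$$
which is as small as we wish.

Assume both bounds at time $t$. By (13), $\operatorname{coh}(\theta_t^{(i)})\le2H$. Subtracting the normal equations with and without sample $i$, and using (12), gives
$$\|M_n(\theta_t^{(i)})-M_n^{(i)}(\theta_t^{(i)})\|\le\epsilon_2.$$

Let $\chi=\max\{1,\operatorname{coh}(\theta_{t+1})/H\}$. By Lemma 12, the distance from $\theta_{t+1}$ to $M_n^{(i)}(\theta_t^{(i)})$, measured as in $D_{t+1}$, is at most $C'(\chi D_t+\epsilon_2/\eta)$. Combining (12) and (13) for every $i$ gives $\operatorname{coh}(\theta_{t+1})\le H/2+\chi$. Since $H>2$, this forces $\chi=1$.

For $t<t_1$, we conclude that $D_{t+1}\le C'(D_t+\epsilon_2/\eta)$. Hence $D_t\le C'\epsilon_2/\eta$ up to time $t_1$.

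For $t\ge t_1$, the sequence $\|\mu_t^{(i)}\|$ obeys the recursion at the end of B.2, because $\epsilon_2\le\epsilon$ and $D_t$ is small. So $\|\mu_t^{(i)}\|\le\nu_t$, and Lemma 13 applies. The differences in $p$ and $\ell$ are at most $n^{-3}$. Thus $U_t=\|\Delta w_t\|+\omega_t\|\Delta\mu_t\|$ satisfies
$$U_{t+1}\le(1+C\nu_t)U_t+C'\epsilon_2/\eta.$$
By (11), $U_t\le C't_*\epsilon_2/\eta$, with a constant that does not depend on the one in the induction hypothesis. Since $D_t\le C(U_t+n^{-3})$, the induction closes. ∎

### B.7 Proof of Lemma 9 and Corollary 5

*Separation.* Consider two trapped orbits from regular points. Suppose both have $t_1=j$ and coherence at most $H$ up to time $j+t_*$. Put
$$A_t=|\Delta p_t|,\qquad U_t=|\Delta\ell_t|+\|\Delta w_t\|+\omega_t\|\Delta\mu_t\|,$$
and suppose $U_j\le A_j/2$. While $U_t\le A_t\le2\kappa$, Lemma 13 gives
$$A_{t+1}\ge(1+c\eta^2-C\nu_t)A_t,\qquad\frac{U_{t+1}}{A_{t+1}}\le(1-c\eta^2)\frac{U_t}{A_t}+C(\kappa\eta^2+\nu_t).$$
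By (11), the ratio stays below $1/2+C\kappa+C\kappa'<1$. With the constant in $t_*$ large enough, it follows that
$$2\kappa\ge A_{j+t_*}\ge\tfrac12(1+c\eta^2)^{t_*}A_j\ge n^3A_j.\tag{14}$$

*Few starts are trapped.* Condition on data in $\mathcal E$ and on $\rho\ge c'$. Then $\theta_0$ is Gaussian with covariance $\rho^2I/(2d)$. Let $\mathcal S_j$ be the set of regular starts whose orbits are trapped, have $t_1=j$, and have coherence at most $H$ up to time $j+t_*$.

In a neighborhood of constant radius around the regular points, the vector field $(DM^j)^{-1}(0,u)$ is bounded and Lipschitz, with constant $C'$. Let $\varphi_s$ be its flow, for $|s|\le s_0=c''/d$, where $c''$ is a small constant.

Suppose $\theta$ and $\varphi_s(\theta)$ both lie in $\mathcal S_j$, with $s\ne0$. Applying Lemma 12 for $j$ steps gives
$$M_n^j(\varphi_s(\theta))-M_n^j(\theta)=s(0,u)+O\big(C'(\epsilon_1+|s|)|s|\big).$$
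So $A_j\ge c|s|$ and $U_j\le A_j/2$. By (14), $|s|<n^{-2}$.

The sets $\varphi_{k/n^2}(\mathcal S_j)$, for integers $0\le k\le s_0n^2$, are therefore disjoint. The divergence of the field and the gradient of the Gaussian log-density are both at most $C'd$ in size. So each of these sets has at least half the probability of $\mathcal S_j$. It follows that $\mathbb P(\theta_0\in\mathcal S_j)\le C'd/n^2$.

Sum over $j\le t_0$, and use Lemmas 14 and 15 with Fubini's theorem. The failure probability in Lemma 9 is at most
$$\delta/4+\delta/4+1/n+C'd/n^2\le\delta.\qquad∎$$

*Proof of Corollary 5.* Take $K\ge\eta$ and any $B_0$. The arguments for Lemmas 8, 10 and 13 apply to $M$ with $\epsilon=\epsilon_1=0$, $t_*=\infty$, and no coherence condition. An orbit with $\beta_0\ne0$ therefore converges to $(0,\pm\beta^*)$ unless $|p_t|\le\kappa$ for all $t\ge t_1$.

By the separation argument, each line parallel to $(0,u)$ contains at most one point $\theta_{t_1}$ of such an orbit. These points form a null set. The map $M$ is analytic on the connected set $\{\beta\ne0\}$, and its Jacobian is invertible somewhere. So preimages of null sets are null. Take the union over $t_1$ and over integer $B_0$. ∎

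## Appendix C. Proof of Theorem 7

Let $\rho_0$ be a small absolute constant and $K_0=1/\rho_0$. The noised data follow the model with SNR in $[1/2,2]$. By Theorem 6, the warm-up ends with $\|\theta-\theta^*\|\le C\eta\epsilon\le\rho_0\eta$, up to labels. It suffices to show that, with high probability and uniformly on this ball,
$$\|M_n(\theta)-\theta^*\|\le\tfrac12\|\theta-\theta^*\|+C\epsilon.\tag{15}$$
Constants in the pointwise estimates below are absolute.

*Pointwise bounds.* For one sample, let $a=\langle x,\beta^*\rangle$ and $\Delta=|\langle x,\mu\rangle|+|\langle x,\beta-\beta^*\rangle|$.

If $\Delta\le|a|/4$ and $|e|\le|a|/4$, then $z\,r\langle x,\beta\rangle\ge3a^2/8$ along the whole segment from $\theta^*$ to $\theta$. Hence
$$|s_\theta-z|\le Ce^{-ca^2},\qquad(|a|+|y|)\,|s_\theta-s_{\theta^*}|\le Ce^{-ca^2}\Delta.$$
Otherwise $|a|+|y|\le C(\Delta+|e|)$ and $|s_\theta-s_{\theta^*}|\le\min\{2,\,C(\Delta+|e|)\Delta\}$. Treating $\Delta\le1$ and $\Delta>1$ separately gives
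$$(|a|+|y|)\,|s_\theta-s_{\theta^*}|\le C(1+e^2)\Delta.$$

*Exceptional samples.* Let $\mathcal I$ be the set of $i$ for which $|a_i|\le4\sqrt{\rho_0}\,\eta$, or $\Delta_i>\sqrt{\rho_0}\,\eta$, or $|e_i|>\sqrt{\rho_0}\,\eta$. The first and third conditions do not involve $\theta$. The second holds for at most $C\rho_0n$ indices, since $\mathbb P_n\Delta^2\le C\rho_0^2\eta^2$. So, with high probability, $|\mathcal I|\le C\sqrt{\rho_0}\,n$ for all $\theta$ in the ball. Outside $\mathcal I$, the first case above applies with $a_i^2\ge16/\rho_0$.

For any fixed $R\ge1$, with high probability and uniformly over sets of this size,
$$\big\|\mathbb P_n[1_{\mathcal I}(1+e^2)xx^\top]\big\|\le CR^2\big(\sqrt{\rho_0}\log(1/\rho_0)+d/n\big)+Ce^{-R^2/4}+C(\delta)\,\epsilon.$$
For samples with $|e_i|\le R$, this follows from the Gaussian matrix norm bound and a union bound over subsets. The other samples contribute at most $\mathbb P_n[(1+e^2)1_{|e|>R}\,xx^\top]$. That matrix does not depend on $\mathcal I$, and it is bounded by conditioning on the $e_i$. Choosing $R$ large, then $\rho_0$ small, then $n$ large makes the right side arbitrarily small.

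*Conclusion.* Since $\|\mathbb P_n[zxx^\top]\|\le C\epsilon$, these estimates give $\|\mathbb P_n[s_\theta xx^\top]\|\le1/4$. Thus $\mathcal G_n(\theta)\succeq I/2$. With Cauchy–Schwarz they also give
$$\|\mathbb P_n[(s_\theta-s_{\theta^*})V(\theta^*)]\|\le\tfrac14\|\theta-\theta^*\|.$$

Finally, $\nabla L_n(\theta^*)$ is the sample mean of the centered vectors $\big((y-s_{\theta^*}a)x,\ (s_{\theta^*}y-a)x\big)$. By the two cases above with $\Delta=0$, both scalar factors are at most $C(1+|e|)$ in absolute value. Bernstein's inequality and a net of the sphere give $\|\nabla L_n(\theta^*)\|\le C\epsilon$.

Identity (3) with $\tilde\theta=\theta^*$ now yields (15). The ball is invariant because $\rho_0\eta\ge1$. Iterating (15) for $C\log(n\eta)$ steps proves the theorem. ∎
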